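# Constructing Minimax Synthetic Treatment Groups from Randomly Sampled Populations without the Mixture Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the treated mean of a population with only control data can be estimated from $N$ randomized trials with $n\ge3$ units per arm. The treated potential outcome is bounded, and its regression on the control potential outcome and the covariates is common to all populations. For continuous outcomes, the synthetic treatment group method also needs the target's control distribution to be a mixture of those in the trials. We assume instead that the populations are drawn from a common, arbitrary and unknown law. Uniformly consistent transport is then possible if and only if the class of candidate regressions has finite uniform entropy at every scale. When this entropy is $O(\varepsilon^{-q})$ with $q\ne2$, we attain an error of order
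$$N^{-1/q}+(Nn)^{-1/(2+q)}+n^{-1/2}N^{-1/4}+n_0^{-1/2}$$
in probability, where $n_0$ is the target sample size. This rate is minimax under a richness condition that holds for monotone and Hölder classes. Under that condition, observing both potential outcomes of every trial participant would remove only the third term. Given enough trials for the chosen level, we also construct an interval of this length whose marginal coverage does not depend on the invariance assumption.

## 1 Introduction

Suppose that a treatment has been tested in several randomized controlled trials (RCTs), and a decision must be made in a population where nobody has received it. Classical transportability methods assume that the measured covariates explain every relevant difference between populations [7]. This mean exchangeability assumption can fail badly [2].

Zhang, Liu and Zhang [22] proposed using the control outcomes of the target population to account for the remaining differences. They assume that all populations share the *counterfactual expectation transition mechanism* (CETM)
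$$m(x,y)=\mathbb E[Y(1)\mid X=x,\,Y(0)=y].$$
For a binary outcome, two sufficiently different trials determine this function [6]. For a continuous outcome, the authors of [22] observe that the same approach would need infinitely many trials. They therefore require the target's conditional control distribution to be an exact mixture of those in the trials. This is restrictive: it already fails for normal distributions with distinct means.

This leaves a basic question. Without the mixture assumption, how well can finitely many trials of finite size transport a treatment effect? We answer it when the populations are themselves sampled, as in random-effects meta-analysis [8], from a law on which we impose no structure. The mechanism need not be identified, and we use no rank, span, completeness or source condition.

Our results concern treated outcomes in $[0,1]$ and $n\ge3$ units per arm.

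- We show that uniformly consistent transport is possible exactly when the class of mechanisms has finite uniform entropy at every scale (Theorem 1).
- For entropy exponent $q\neq2$ and under a richness condition, we find the minimax rate in $(N,n,n_0)$, both in probability and in mean square, with no logarithmic gap. We also isolate the cost of never observing both potential outcomes (Theorems 5 and 6).
- We give an interval that covers the target mean with marginal probability at least $1-\alpha$ once $\lfloor N/2\rfloor\ge6/\alpha$, whether or not the CETM is invariant. Under invariance and the conditions above, its length has the optimal order (Theorem 7).
- For monotone mechanisms without covariates, the minimax mean squared error is of order $1/N+1/(n\sqrt N)+1/n_0$, and it is attained in polynomial time. Convex weights chosen from control data have worst-case mean squared error at least of order $(\log N)^{-3}$ (Propositions 2 and 4).

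Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the assumptions and the characterization. Section 5 fits the mechanism, and Section 6 gives the minimax rates and the interval. All proofs are in the appendices.

## 2 Related Work

Invariant transitions between potential outcomes were proposed for binary outcomes by Huitfeldt et al. [10] and Cinelli and Pearl [6]. Wu and Mao [21] treat categorical outcomes under a rank condition that needs at least as many trials as categories. Zhang et al. [22] treat continuous outcomes under the mixture assumption. Other recent approaches balance finitely many baseline means [23], or combine a low-rank model of the sites with conformal prediction [16].

Our moment restrictions are those of nonparametric instrumental variable regression, with the trial as the instrument. The cross-fold loss in Section 5 is due to Bibaut, Kallus and Lal [4], who build on jackknife instrumental variables [3]. It is developed further by van der Laan, Kallus and Bibaut [18]. These papers bound the error at the observed instrument levels. Their guarantees for a new population need its law to be approximately spanned by the source laws, or the unknown function to be approximately determined by the source moments. We need neither condition.

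Theorem 1 of [4] bounds the squared in-sample error by a regularization term plus a product of critical radii at sample sizes $Nn$ and $n$. For entropy exponent $q<2$, the usual radii make this product $(Nn^2)^{-1/(2+q)}$. Proposition 3 gives the smaller bound $(Nn)^{-2/(2+q)}+1/(n\sqrt N)$. The last term corresponds to the known threshold for many weak instruments in linear models [5, 14]. Predicting a response from a sampled distribution is also the subject of distribution regression, which Szabó et al. [17] analyze for kernel ridge regression with growing samples from each distribution. To our knowledge, these literatures do not give the minimax rate for the present problem.

We borrow several proof devices: empirical nets [15], offset symmetrization [11], the analysis of stationary points of a nonconvex corrected loss [12], and the rank argument of conformal prediction [20]. Our analysis of the median follows the majority-of-three argument of Aden-Ali et al. [1], which Høgsgaard, Larsen and Zou [9] extended to interpolating regressors. We adapt it to fits that do not interpolate, whose inputs are distributions seen only through samples, and whose class is controlled only by $L^2$ entropy.

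## 3 Preliminaries

### 3.1 Problem Setup

Write $Z=(X,Y(0))$ and assume $Y(1)\in[0,1]$. A *population* is a law $Q$ of $(Z,Y(1))$. Its control distribution $P_Q$ is the law of $Z$, and its treated mean is $\theta(Q)=\mathbb E_QY(1)$. We write $Pf=\int f\,dP$ and $\|f\|_P^2=Pf^2$.

The source populations are $Q_1,\dots,Q_N$ and the target is $Q_0$. We abbreviate $P_i=P_{Q_i}$ and $\theta_i=\theta(Q_i)$. Under randomization and no interference, trial $i$ supplies $n$ draws of $Z$ and $n$ draws of $(X,Y(1))$ from $Q_i$. The target supplies $n_0$ draws of $Z$, with empirical distribution $\hat P_0$. All draws are independent given the populations, and $n\ge3$ throughout.

We estimate $\theta_0$. If $Y(0)$ is bounded, subtracting the target control mean gives the average treatment effect with an additional error of order $n_0^{-1/2}$.

As a benchmark, we use the infeasible *paired experiment*, in which $(Z,Y(1))$ is observed for all $2n$ units of every trial.

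### 3.2 Main Assumptions of Previous Works

Mean exchangeability requires $\mathbb E_{Q_i}[Y(a)\mid X]$ to be the same for all $i$. Zhang et al. [22] replace it with the invariance of the CETM and the conditional mixture assumption
$$P_0(\,\cdot\mid X=x)=\sum_{i=1}^Nw_i(x)P_i(\,\cdot\mid X=x).\tag{1}$$
Under these two assumptions, the weights $w_i(x)$ also reproduce the conditional treated mean of the target. We keep the invariance and drop (1).

## 4 Transportability Without the Mixture Assumption

### 4.1 Invariance Across Sampled Populations

Let $\mathcal M$ be a known class of measurable $[0,1]$-valued functions of $Z$. To ensure measurability, we assume that every member is a pointwise limit of members of one countable subclass. Let $\Pi$ be an unknown law on populations.

**Assumption 1 (Invariance).** There is $m\in\mathcal M$ such that $\mathbb E_Q[Y(1)\mid Z]=m(Z)$ for $\Pi$-almost every $Q$.

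**Assumption 2 (Sampled populations).** The sources are independent draws from $\Pi$. The target is drawn independently from a law $\Pi_0\le\kappa\Pi$, where $\kappa\ge1$.

When $\kappa=1$, the target is exchangeable with the sources. A larger $\kappa$ permits site selection bias, and our point estimator does not need to know it. All probabilities below include the draw of the populations.

Assumption 2 and (1) are not nested. For example, normal control distributions with continuously distributed means satisfy Assumption 2 and violate (1) almost surely.

We measure departures from invariance by
$$u_Q(f)=\theta(Q)-P_Qf,\qquad \tau^2=\inf_{f\in\mathcal M}\int u_Q(f)^2\,\Pi(dQ).$$
Assumption 1 implies $\tau=0$.

### 4.2 The Complexity of the Mechanism

A set is $\varepsilon$-separated if all its pairwise distances exceed $\varepsilon$. Define the uniform entropy
$$H(\varepsilon)=1+\sup\{\log|\mathcal F|:\ \mathcal F\subset\mathcal M\text{ is $\varepsilon$-separated in }L^2(\mu)\text{ for some probability }\mu\}.$$
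A maximal $\varepsilon$-separated subset is an $\varepsilon$-net with at most $e^{H(\varepsilon)}$ members.

**Assumption 3 (Entropy).** For some $A\geq1$ and $q>0$ with $q\ne2$, we have $H(\varepsilon)\le A\varepsilon^{-q}$ for all $\varepsilon\in(0,1]$.

The next condition is used only for lower bounds. It says that $q$ cannot be lowered and that the dependence on $Y(0)$ is unknown.

**Assumption 4 (Richness).** There are $a>0$ and $\gamma_0\in(0,1/8]$ with the following property. For each $\gamma\in(0,\gamma_0]$, there are $d\ge\max(2,a\gamma^{-q})$ points $z_j$ and levels $s_j\in[1/4,3/4]$ such that, for every $\sigma\in\{-1,1\}^d$, some $m_\sigma\in\mathcal M$ satisfies
$$m_\sigma(z_j)=s_j+\sigma_j\gamma,\qquad j=1,\dots,d.$$
For $\gamma=\gamma_0$, the points $z_1$ and $z_2$ have the same covariate value.

**Example 1 (Monotone mechanisms).** Suppose there are no covariates, and let $\mathcal M$ consist of all nondecreasing $[0,1]$-valued functions. Thus a better untreated prognosis means a treated outcome that is no worse on average. The entropy bound holds with $q=1$ [19, Theorem 2.7.5]. For richness, take $\gamma_0=1/8$, any $d=\lfloor1/(4\gamma)\rfloor$ increasing points, and $s_j=1/4+(2j-1)\gamma$.

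With $Z\in\mathbb R^p$, the additive mechanisms $p^{-1}\sum_lm_l(z_l)$ with such components also have $q=1$. To see this, cover each component separately, and for richness vary only the component for $Y(0)$, fixing the others at $1/2$.

**Example 2 (Smooth mechanisms).** Let $Z\in[0,1]^p$, and let $\mathcal M$ consist of the $[0,1]$-valued $f$ for which $f-1/2$ has Hölder norm of order $s$ at most one. The entropy bound holds with $q=p/s$ [19, Theorem 2.7.1]. For richness, add to $1/2$ disjoint bumps of height $\pm\gamma$, centered on a grid with spacing of order $\gamma^{1/s}$. Both assumptions therefore hold when $p\ne2s$.

### 4.3 The Transportability Result

**Theorem 1.** *Consider the minimax mean squared error for $\theta_0$ under Assumptions 1 and 2 with $\kappa=1$.*

*(a) If $H(\varepsilon)<\infty$ for every $\varepsilon>0$, it tends to zero as $N,n_0\to\infty$, uniformly in $n\ge3$.*

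*(b) Otherwise it is bounded away from zero over all $(N,n,n_0)$, even in the paired experiment.*

Thus ordinary trials allow uniformly consistent transport for exactly the same classes as paired data. Convex weighting of the trials, however, can converge very slowly.

**Proposition 2.** *Suppose there are no covariates, and let $\bar Y_i$ be the treated sample mean of trial $i$. Let the weights $w_i\ge0$ sum to one and depend only on the control samples and on $P_0,\dots,P_N$. For every $(N,n,n_0)$, there is a law $\Pi=\Pi_0$ with an invariant, nondecreasing, 2-Lipschitz mechanism such that*
$$\mathbb E\Big(\sum_iw_i\bar Y_i-\theta_0\Big)^2\ge\frac1{8\pi^4\lceil8\log(2N)\rceil^3}.$$

This covers uniform weights and the constrained weights of [22], though not their unconstrained weights. To guarantee root mean squared error $\varepsilon$, such methods need $\log N$ to be at least of order $\varepsilon^{-2/3}$. The method below needs only $N$ of order $\varepsilon^{-2}$ when $n$ and $n_0$ are large enough.

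## 5 Mechanism Estimation by Minimizing a Cross-fold Loss

### 5.1 Estimation from a Block of Trials

Fix a block of $L$ trials. From each arm take three disjoint folds of size $k=\lfloor n/3\rfloor$, and put $M=Lk$. In fold $v$ of trial $i$, let $\bar Y_i^{v}$ be the treated mean and $\hat P_i^{v}$ the empirical control distribution. Define
$$r_i^{v}(f)=\bar Y_i^{v}-\hat P_i^{v}f,\qquad v=1,2,3.$$
Given $Q_i$, these are independent unbiased estimates of $u_i(f):=u_{Q_i}(f)$. Superscripts on $r$, and later on $e$, always denote folds.

For vectors in $\mathbb R^L$, write $\langle a,b\rangle=L^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The cross-fold loss
$$\hat{\mathcal L}(f)=\langle r^1(f),r^2(f)\rangle$$
is conditionally unbiased for $\|u(f)\|^2$.

Choose $\delta\in(0,1]$. Let $\hat\mu$ be the empirical distribution of the $M$ third-fold controls, and let $\mathcal F$ be a maximal $\delta$-separated subset of $\mathcal M$ in $L^2(\hat\mu)$. The *block fit* is
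$$\hat f\in\arg\min_{f\in\mathcal F}\hat{\mathcal L}(f).$$
Under Assumption 3 we always take $\delta=M^{-1/(2+q)}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $A$ and $q$.

**Proposition 3.** *Under Assumptions 2 and 3,*
$$\mathbb E\|u(\hat f)\|^2\lesssim\tau^2+M^{-2/(2+q)}+\frac1{k\sqrt L}.\tag{2}$$

This does not say that $\hat f$ is close to $m$ pointwise. It says that $\hat f$ nearly reproduces the true treated means of the trials in the block.

### 5.2 Computation

The net can be large, and the loss need not be convex. Both difficulties can be avoided for convex classes with $q<2$.

**Proposition 4.** *Suppose Assumptions 2 and 3 hold, $q<2$, and $\mathcal M$ is convex. Then (2) holds for any estimator $\hat f\in\mathcal M$ satisfying*
$$\frac{d}{dt}\hat{\mathcal L}\big(\hat f+t(g-\hat f)\big)\Big|_{t=0}\ge-\delta^2\quad\text{for all }g\in\mathcal M.\tag{3}$$
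*For monotone mechanisms without covariates, such a fit can be computed in $O(M^{7/3})$ arithmetic operations.*

Such a fit may replace the block fit in Theorems 5 and 7, whose proofs use only (2) and $\hat f\in\mathcal M$.

## 6 Minimax Two-step Estimation

### 6.1 Two-step Estimation

Let $K=\lfloor q/2\rfloor+2$. In the first step, form $2K-1$ disjoint blocks of $L=\lfloor N/(2K-1)\rfloor$ trials and compute their fits $\hat f_1,\dots,\hat f_{2K-1}$. For $q<2$ there are three blocks.

In the second step, apply each fit to the target controls. This gives one synthetic treatment group per block, and we take the median of their means:
$$\hat\theta=\operatorname{median}\{\hat P_0\hat f_b:\ 1\le b\le2K-1\}.$$
Define
$$\rho_\circ=N^{-1/q}+(Nn)^{-1/(2+q)}+n_0^{-1/2},\qquad \rho=\rho_\circ+n^{-1/2}N^{-1/4}.$$

**Theorem 5.** *Suppose Assumptions 2 and 3 hold and $N\ge2K-1$. Then, for every $t\ge1$,*
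$$\Pr\{|\hat\theta-\theta_0|>t(\tau+\rho)\}\le C\kappa\,t^{-\min(q,2)},$$
*and*
$$\mathbb E(\hat\theta-\theta_0)^2\le C\kappa\,(\tau^2+\rho^2+N^{-1}).$$
*Under Assumption 1, these bounds hold with $\tau=0$.*

### 6.2 Optimality

**Theorem 6.** *Suppose Assumption 4 holds. There is $c>0$, depending only on $a,\gamma_0,q$, such that the following holds for all $(N,n,n_0)$. The suprema are over all $\Pi=\Pi_0$ satisfying Assumptions 1 and 2.*

*(a) Every estimator $\check\theta$ satisfies*
$$\sup_\Pi\Pr\{|\check\theta-\theta_0|\ge c\rho\}\ge\frac14,\qquad\sup_\Pi\mathbb E(\check\theta-\theta_0)^2\ge c\,(\rho^2+N^{-1}).$$

*(b) In the paired experiment, (a) holds with $\rho_\circ$ in place of $\rho$. Under Assumptions 1–3 and $N\geq2K-1$, some estimator in that experiment satisfies Theorem 5 with $\rho_\circ$ in place of $\rho$.*

Under Assumptions 1–4, the minimax rate is therefore $\rho$ in probability and $\rho^2+1/N$ in mean square. Its terms have distinct origins.

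- $N^{-1/q}$ comes from populations unlike any that was sampled.
- $(Nn)^{-1/(2+q)}$ is the usual nonparametric regression error.
- $n_0^{-1/2}$ is the sampling error in the target.
- $n^{-1/2}N^{-1/4}$ is the entire cost of not observing both potential outcomes.
- The extra $1/N$ in mean square comes from rare targets with errors of constant size.

The cost of the missing counterfactual does not affect the rate if $q>2$, or if $q<2$ and $n\gtrsim N^{(2-q)/(2q)}$. Table 1 gives the monotone case.

**Table 1.** Minimax rates for monotone mechanisms, omitting the $n_0$ term.

| Arm size | Error in probability | Error with paired data | Mean squared error |
|---|---|---|---|
| $3\le n\le\sqrt N$ | $n^{-1/2}N^{-1/4}$ | $(Nn)^{-1/3}$ | $1/(n\sqrt N)$ |
| $\sqrt N\le n\le N^2$ | $(Nn)^{-1/3}$ | $(Nn)^{-1/3}$ | $1/N$ |
| $n\ge N^2$ | $1/N$ | $1/N$ | $1/N$ |

The rates also show how to divide a budget $B=Nn$ when $n_0$ is large. For monotone mechanisms, the best error in probability is of order $B^{-1/3}$, attained exactly when $B^{1/3}\lesssim N\lesssim B^{2/3}$. The best mean squared error is of order $B^{-2/3}$, and it requires $N\asymp B^{2/3}$ trials of size $n\asymp B^{1/3}$.

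### 6.3 Statistical Inference

Assumption 1 concerns two outcomes that are never seen together, so it is useful to have an interval whose validity does not depend on it.

Fix $\alpha\in(0,1)$, and put $L=\lfloor N/2\rfloor$ and $\ell=\lfloor\alpha L/6\rfloor$. Compute one block fit $\hat f$ from $L$ trials. Among $L$ other trials, discard the $\ell$ with the largest $|r_i^3(\hat f)|$, breaking ties by index, and call the remaining set $I$. Define
$$T=\frac1L\sum_{i\in I}r_i^1(\hat f)\,r_i^2(\hat f),\qquad W=\Big\{\frac L\ell\Big(2T_++\frac6{\alpha k\sqrt L}\Big)\Big\}^{1/2}+\frac1{\sqrt{\alpha n_0}}.$$

**Theorem 7.** *Suppose Assumption 2 holds with $\kappa=1$, and $\lfloor N/2\rfloor\ge6/\alpha$.*

*(a) For every $\Pi$, and for any $[0,1]$-valued fit computed from the first $L$ trials,*
$$\Pr\{|\hat P_0\hat f-\theta_0|\le W\}\ge1-\alpha.$$

*(b) Suppose Assumption 3 holds and $\hat f$ is the block fit. For each $\eta>0$ there is $C'=C'(A,q,\alpha,\eta)$ such that*
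$$\Pr\{W>C'(\tau+\rho)\}\le\eta.$$

Under Assumption 4 and for $\alpha\le1/8$, the order $\rho$ cannot be improved, even by intervals that are valid only under Assumption 1. Indeed, apply Theorem 6(a) to the midpoint of such an interval. For some $\Pi$, its half-width is at least $c\rho$ with probability at least $1/4-\alpha$.

## 7 Conclusion

When populations are sampled from a common law, an invariant transition mechanism of controlled complexity allows a continuous outcome to be transported without a mixture assumption. We have characterized when this is uniformly possible and, for rich classes with entropy exponent $q\neq2$, found the exact rate.

The guarantees average over the draw of the target and do not cover an arbitrary fixed target. The estimator uses the class and its exponent, and we have not optimized the constants. We leave open the exact rate at $q=2$ and adaptation to an unknown $q$.

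## Appendix A. Two Auxiliary Lemmas

Both of the following facts come from Jensen's inequality. First, if $\mathbb Ee^{\lambda X_j}\le e^b$ for $j\le D$ and some $\lambda>0$, then
$$\mathbb E\max_{j\le D}X_j\le(\log D+b)/\lambda.\tag{4}$$
Second, let $\nu$ be a law on populations and put $\bar P=\int P_Q\,\nu(dQ)$. Then
$$\int\{u_Q(f)-u_Q(g)\}^2\,\nu(dQ)\le\|f-g\|_{\bar P}^2.\tag{5}$$
Thus the functions $Q\mapsto u_Q(f)$ have $\varepsilon$-nets of size at most $e^{H(\varepsilon)}$ in every $L^2(\nu)$.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_D$ be independent, let $R$ be a measurable set, and let $\Psi$ be a class of $[0,1]$-valued functions. Suppose that for every finitely supported probability $\mu$, at most $e^h$ functions with values in $[0,1]$ cover $\Psi$ within distance $t$ in $L^2(\mu)$. Put $\Sigma(\psi)=\sum_l\psi(\xi_l)^21_R(\xi_l)$. Then both*
$$\mathbb E\sup_\psi\{\mathbb E\Sigma(\psi)-8\Sigma(\psi)\}\quad\text{and}\quad\mathbb E\sup_\psi\{\Sigma(\psi)-8\mathbb E\Sigma(\psi)\}$$
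*are at most $5h+16t^2\sum_l\Pr(\xi_l\in R)$.*

*Proof.* Let $\Sigma'$ be computed from an independent copy $(\xi_l')$. By Jensen's inequality and symmetry, both quantities are at most $\mathbb E\sup_\psi\{\Sigma'(\psi)-8\Sigma(\psi)\}$.

Independent fair swaps of $\xi_l$ and $\xi_l'$ preserve the joint law. Condition on the pairs, so that only the swaps are random. Let $D_R$ be the number of the $2D$ points in $R$, counted with multiplicity. If $D_R=0$, the supremum is zero. Otherwise take a $t$-cover for the empirical distribution of these points. This cover does not depend on the swaps.

Let $g$ approximate $\psi$. The inequalities $\psi^2\le2g^2+2(\psi-g)^2$ and $8\psi^2\ge4g^2-8(\psi-g)^2$ give
$$\Sigma'(\psi)-8\Sigma(\psi)\le2\{\Sigma'(g)-2\Sigma(g)\}+8D_Rt^2.$$
Suppose $g^21_R$ takes the values $a,b\in[0,1]$ on one pair. That pair contributes $V=-\frac12(a+b)\pm\frac32(a-b)$ to the braces, with a fair sign. Since $(a-b)^2\le a+b$,
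$$\mathbb Ee^{\lambda V}\le\exp\{-\lambda(a+b)/2+9\lambda^2(a-b)^2/8\}\le1\quad\text{for }\lambda=4/9.$$
By (4), the expected maximum of the braces is at most $9h/4$. Finally, $\mathbb ED_R=2\sum_l\Pr(\xi_l\in R)$. ∎

Now condition on the populations in a block. Put $\bar P=L^{-1}\sum_iP_i$ and $e^v(f)=r^v(f)-u(f)$. Hoeffding's lemma, applied to both arms, gives
$$\mathbb E\exp\{\lambda e_i^v(f)\}\le\exp\{\lambda^2/(4k)\},\qquad\operatorname{Var}e_i^v(f)\le1/(2k).\tag{6}$$
For $\mathcal F\subset\mathcal M$, define
$$\Gamma(f,g)=\langle r^1(f),r^2(g)\rangle-\langle u(f),u(g)\rangle,$$
$$\Delta_\eta(\mathcal F)=\sup_{f,g\in\mathcal F}\big\{|\Gamma(f,g)|-\eta\|u(f)\|^2-\eta\|u(g)\|^2\big\}_+.$$
With $J=\lfloor\log_2(1/\delta)\rfloor$ and $H_j=H(2^{-j}\vee\delta)$, let
$$\Lambda(\delta)=\sum_{j=0}^{J+1}\Big\{\frac{2^{-j}\sqrt{H_j}}{k\sqrt L}+\frac{H_j}M\Big\}.$$

**Lemma A.2.** *Let $\mathcal F\subset\mathcal M$ be fixed, with $\log|\mathcal F|\le H(\delta)<\infty$. For $\eta\ge1/16$, we have $\mathbb E\Delta_\eta(\mathcal F)\le C\Lambda(\delta)$ with a universal constant $C$.*

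*Proof.* Expand
$$\Gamma(f,g)=\langle u(f),e^2(g)\rangle+\langle e^1(f),u(g)\rangle+\langle e^1(f),e^2(g)\rangle.$$

*The linear terms.* By (6), with $\lambda=4\eta M$,
$$\mathbb E\exp\big[\lambda\{\pm\langle u(f),e^2(g)\rangle-\eta\|u(f)\|^2\}\big]\le1.$$
By (4), the first term with its offset contributes at most $\log(1+2|\mathcal F|^2)/(4\eta M)\le CH(\delta)/M$. The second term is the same.

*One increment of the product term.* Let $S_i=e_i^1(f)-e_i^1(f')$. Up to sign, it is the centered average of $k$ independent copies $V_a$ of $(f-f')(Z)\in[-1,1]$. Take further independent copies $V_a'$, and put $s^2=k^{-1}\sum_a(V_a-V_a')^2\le4$.

After symmetrization, the average is conditionally sub-Gaussian with variance proxy $s^2/k$. A sub-Gaussian variable $G$ with proxy $v$ satisfies $\mathbb Ee^{\mu G^2}\le(1-2\mu v)^{-1/2}$ for $0\le2\mu v<1$. Hence (6) and Jensen's inequality give, for $|\lambda|\le k/2$,
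$$\mathbb Ee^{\lambda S_ie_i^2(g)}\le\mathbb Ee^{\lambda^2S_i^2/(4k)}\le\mathbb E\Big(1-\frac{\lambda^2s^2}{2k^2}\Big)^{-1/2}\le\exp\Big\{\frac{\lambda^2\|f-f'\|_{P_i}^2}{k^2}\Big\}.$$
The last step uses $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$ and $\mathbb Es^2\le2\|f-f'\|_{P_i}^2$.

Multiply over $i$, apply (4), and optimize over $\lambda\le k/2$. For any $D$ triples $(f,f',g)$ with $\|f-f'\|_{\bar P}\le\sigma$, this gives
$$\mathbb E\max|\langle e^1(f)-e^1(f'),e^2(g)\rangle|\le\frac{2\sigma\sqrt{\log(2D)}}{k\sqrt L}+\frac{4\log(2D)}M.\tag{7}$$

*Chaining.* For $j\le J$, let $\pi_j$ map $\mathcal F$ to a nearest point of a maximal $2^{-j}$-separated subset of $\mathcal F$ in $L^2(\bar P)$. Let $\pi_{J+1}$ be the identity. Then $\pi_0$ takes a single value $f_0$, and $\|\pi_jf-\pi_{j-1}f\|_{\bar P}\le3\cdot2^{-j}$. We have
$$\begin{aligned}\langle e^1(f),e^2(g)\rangle=\langle e^1(f_0),e^2(f_0)\rangle&+\sum_{j=1}^{J+1}\langle e^1(\pi_jf)-e^1(\pi_{j-1}f),e^2(\pi_jg)\rangle\\&+\sum_{j=1}^{J+1}\langle e^1(\pi_{j-1}f),e^2(\pi_jg)-e^2(\pi_{j-1}g)\rangle.\end{aligned}$$
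By (6), the first term has expected absolute value at most $1/(2k\sqrt L)$. Each summand at level $j$ ranges over at most $e^{3H_j}$ triples. Apply (7), exchanging the folds for the second sum, and add over $j$. ∎

## Appendix B. Proofs of the Results in Sections 4 and 5

### B.1 Proof of Proposition 3

Fix $f^*\in\mathcal M$ and condition on the populations. Let $f^\circ\in\mathcal F$ be nearest to $f^*$ in $L^2(\hat\mu)$, so that $\|f^\circ-f^*\|_{\hat\mu}\le\delta$.

Apply Lemma A.1 to the third-fold controls and the functions $|f-f^*|$, with $t=\delta$ and $R$ the whole space. It gives
$$\mathbb E\|f^\circ-f^*\|_{\bar P}^2\le24\delta^2+5H(\delta)/M.\tag{8}$$
By (5), $\|u(f^\circ)\|^2\le2\|u(f^*)\|^2+2\|f^\circ-f^*\|_{\bar P}^2$. Also, $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(f^\circ)$ implies
$$\tfrac34\|u(\hat f)\|^2\le\tfrac54\|u(f^\circ)\|^2+2\Delta_{1/8}(\mathcal F).$$
Given the populations, $\mathcal F$ is independent of the first two folds, so Lemma A.2 applies. Average over the populations and take the infimum over $f^*$. With a universal $C$, and without using Assumption 3, we obtain
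$$\mathbb E\|u(\hat f)\|^2\le C\{\tau^2+\delta^2+\Lambda(\delta)\}.\tag{9}$$

Now use Assumption 3 and $\delta=M^{-1/(2+q)}$. The terms $H_j/M$ sum to $O(\delta^{-q}/M)=O(\delta^2)$. If $q<2$, the other terms sum to $O(1/(k\sqrt L))$. If $q>2$, they sum to $O(\delta^{1-q/2}/(k\sqrt L))=O(\delta^2/\sqrt k)$. Therefore
$$\Lambda(\delta)\lesssim\delta^2+1/(k\sqrt L),\tag{10}$$
which proves (2). ∎

We will also need a bound for a new population $Q\sim\Pi$, independent of the block. Apply Lemma A.1 to $Q_1,\dots,Q_L$ and the functions $\min(1,|u_Q(f)|/b)$, at scale $t/b$. By (5), for all $b,t>0$ and any fit in $\mathcal M$,
$$\mathbb E\min\{u_Q(\hat f)^2,b^2\}\le8\,\mathbb E\|u(\hat f)\|^2+5b^2H(t)/L+16t^2.\tag{11}$$

### B.2 Proof of Theorem 1

(a) Use one block of $L=N$ trials with a fixed $\delta$. Then $\Lambda(\delta)\to0$ as $N\to\infty$, uniformly in $k\ge1$. Apply (9), and (11) with $b=1$ and $t=\delta$. Uniformly in $\Pi$ and $n$,
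$$\mathbb E(\hat P_0\hat f-\theta_0)^2\le C\delta^2+o(1)+1/(4n_0).$$
Since $C$ is universal and $\delta$ is arbitrary, the minimax risk tends to zero.

(b) Points $z_1,\dots,z_d$ are *$\gamma$-shattered* if there are levels $s_j$ such that, for every sign vector $\sigma$, some $m_\sigma\in\mathcal M$ has $\sigma_j\{m_\sigma(z_j)-s_j\}\ge\gamma$ for all $j$. Let $d(\gamma)$ be the supremum of such $d$. Theorem 1 of [13] gives universal constants $c,C$ such that
$$H(\varepsilon)\le1+C\,d(c\varepsilon)\log(2/\varepsilon),\qquad0<\varepsilon<1.$$
Hence, for some $\gamma>0$, there are arbitrarily large $\gamma$-shattered sets.

Take one of size $d$ and draw $\sigma$ uniformly. Let each population concentrate $Z$ on an independently and uniformly chosen $z_j$, with $Y(1)\sim\operatorname{Bernoulli}(m_\sigma(z_j))$.

The locations of the sources are independent of $\sigma$. Given them, even the paired source data $\mathcal D$ consist of $2Nn$ bits. Since the signs are independent, their mutual informations with the data satisfy $\sum_jI(\sigma_j;\mathcal D)\le2Nn\log2$.

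The target data reveal only an independent uniform index $j$. By Pinsker's and Jensen's inequalities, any guess of $\sigma_j$ is wrong with probability at least $1/2-\sqrt{Nn\log2/d}$. If the guess $\operatorname{sign}(\check\theta-s_j)$ is wrong, then $|\check\theta-\theta_0|\ge\gamma$. Letting $d\to\infty$ shows that the minimax risk is at least $\gamma^2/2$. ∎

### B.3 Proof of Proposition 2

Divide $[0,1]$ into $d=\lceil8\log(2N)\rceil$ equal cells. For a sign vector $\sigma$, let $P_\sigma$ spread mass $1/d$ uniformly over the right half of cell $j$ if $\sigma_j=1$, and over its left half otherwise. Give populations $0,\dots,N$ independent uniform vectors $\sigma^{(i)}$.

For another sign vector $\omega$, set $Y(1)=m_\omega(Y(0))$, where
$$m_\omega(y)=y-\omega_j\frac{\sin(2\pi dy)}{2\pi d}\quad\text{on cell }j.$$
This function maps $[0,1]$ into itself and is nondecreasing and 2-Lipschitz. Direct integration gives
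$$P_\sigma m_\omega=\int y\,dP_\sigma+\frac{\omega\cdot\sigma}{\pi^2d^2}.$$

Draw $\omega$ uniformly. It is independent of the weights and the $\sigma^{(i)}$. Put $v=\sigma^{(0)}-\sum_iw_i\sigma^{(i)}$. Apply Jensen's inequality to the treated samples and then average over $\omega$. The average mean squared error is at least $\mathbb E|v|_2^2/(\pi^4d^4)$.

By Hoeffding's inequality, $\max_{i\ge1}\sigma^{(i)}\cdot\sigma^{(0)}\le d/2$ with probability at least $1-Ne^{-d/8}\ge1/2$. On this event, convexity of the weights gives $v\cdot\sigma^{(0)}\ge d/2$, so $|v|_2^2\ge d/4$. The average error is therefore at least $1/(8\pi^4d^3)$, and so is the error for some fixed $\omega$. ∎

### B.4 Proof of Proposition 4

*Extending Lemma A.2 to $\mathcal M$.* Condition on the populations. Let $\mathcal G$ be a maximal $\delta$-separated subset of $\mathcal M$ in $L^2(\bar P)$, with nearest-point map $\pi$. We have
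$$\Gamma(f,g)-\Gamma(f',g)=\langle e^1(f)-e^1(f'),r^2(g)\rangle+\langle u(f)-u(f'),e^2(g)\rangle.\tag{12}$$
We bound this over all triples in $\mathcal M^3$ with $\|f-f'\|_{\bar P}\le\delta$.

Within each fold and trial, match treated and control units by their indices. This gives $M$ independent observations $(i,z,y)$ per fold. Given fold 2, the first term in (12) is a centered average over fold 1 of
$$h(i,z,y)=r_i^2(g)\,(f'-f)(z).$$
The second term is a centered average over fold 2 of
$$h(i,z,y)=\{u_i(f)-u_i(f')\}\{y-g(z)\}.$$

In both classes $|h|\le1$, and the average second moment is at most $\delta^2$. Both classes have uniform entropy $O(\varepsilon^{-q})$. Indeed, one can cover $f,f',g$ separately, using Jensen's inequality as in (5) for the factors that depend on $i$.

Let $\hat\delta$ be the largest empirical $L^2$ norm in either class. The second bound of Lemma A.1, applied to $|h|$ with $t=\delta$, gives $\mathbb E\hat\delta^2\lesssim\delta^2$. Symmetrization and Dudley's entropy bound [19, Sections 2.2–2.3] then bound the expected supremum of the absolute value of each term by
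$$CM^{-1/2}\,\mathbb E\int_0^{\hat\delta}\varepsilon^{-q/2}d\varepsilon\lesssim M^{-1/2}\delta^{1-q/2}=\delta^2.$$
The second argument of $\Gamma$ is handled in the same way, so
$$\mathbb E\sup_{f,g}|\Gamma(f,g)-\Gamma(\pi f,\pi g)|\lesssim\delta^2.$$
Since $\|u(\pi f)\|^2\le2\|u(f)\|^2+2\delta^2$, Lemma A.2 and (10) give
$$\mathbb E\Delta_{1/8}(\mathcal M)\le\mathbb E\Delta_{1/16}(\mathcal G)+C\delta^2\lesssim\delta^2+1/(k\sqrt L).$$

*Stationary points.* The residuals are affine in $f$. Thus (3) with $g=f^*$ gives
$$2\hat{\mathcal L}(\hat f)\le\langle r^1(f^*),r^2(\hat f)\rangle+\langle r^1(\hat f),r^2(f^*)\rangle+\delta^2.$$
Put $x=\|u(\hat f)\|$, $y=\|u(f^*)\|$ and $\Delta=\Delta_{1/8}(\mathcal M)$. Then
$$\tfrac32x^2\le2xy+\tfrac14(x^2+y^2)+4\Delta+\delta^2.$$
Hence $x^2\le5y^2+16\Delta+4\delta^2$. Taking expectations and the infimum over $f^*$ proves (2).

*Computation.* On the observed controls, every monotone mechanism is a convex combination of zero and the steps $1\{y\ge c\}$ with $c$ an observed value. It therefore suffices to check (3) for these functions. After sorting, cumulative sums do this in $O(M)$ operations.

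Start from $f=0$. While some such $g$ violates (3), take the Frank–Wolfe step $f\leftarrow f+t(g-f)$ with $t=\delta^2/2$. Because $|r_i^v(g)-r_i^v(f)|\le1$, the loss decreases by at least $t\delta^2-t^2=\delta^4/4$. The loss lies in $[-1,1]$, so there are at most $8\delta^{-4}=8M^{4/3}$ steps. ∎

## Appendix C. Proofs of the Results in Section 6

### C.1 Proof of Theorem 5

Let $\hat f$ be one block fit. Since $L\asymp N$ and $k\asymp n$, (2) gives $\mathbb E\|u(\hat f)\|^2\lesssim\tau^2+\rho^2$.

Fix $\gamma\in(0,1]$. For a fixed population $Q$, let $p(Q)=\Pr\{|u_Q(\hat f)|>\gamma\}$. Define the deterministic sets
$$R_j=\{Q:2^{-j-1}<p(Q)\le2^{-j}\},\qquad j\ge0.$$
Also define the in-sample tail
$$G(\gamma)=\frac1L\sum_{i=1}^L\Pr\{|u_i(\hat f)|>\gamma/2\}.$$
Let $G_j$ be the same average with the additional event $Q_i\in R_j$, so that $\sum_jG_j\le G(\gamma)$.

The functions $\psi_f(Q)=\min\{1,(2|u_Q(f)|/\gamma-1)_+\}$ satisfy
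$$1\{|u_Q(f)|>\gamma\}\le\psi_f(Q)^2\le1\{|u_Q(f)|>\gamma/2\}.$$
By (5), their entropy at scale $t$ is at most $H(\gamma t/2)$. Apply Lemma A.1 with $R=R_j$ and $t=2^{-j/2}/8$, and evaluate the supremum at $\hat f$:
$$\int_{R_j}p\,d\Pi\le8G_j+\frac{5H(\gamma2^{-j/2}/16)}L+2^{-j-2}\Pi(R_j).$$
The last term is at most half of the left side. Therefore
$$\int_{R_j}p\,d\Pi\lesssim G_j+\frac{2^{jq/2}}{N\gamma^q}.$$
Since $K-1>q/2$, we can sum over $j$:
$$\int p^K\,d\Pi\le\sum_{j\ge0}2^{-j(K-1)}\int_{R_j}p\,d\Pi\lesssim G(\gamma)+\frac1{N\gamma^q}.$$

Let $\tilde\theta=\operatorname{median}_bP_0\hat f_b$. If $|\tilde\theta-\theta_0|>\gamma$, then at least $K$ fits have $|u_{Q_0}(\hat f_b)|>\gamma$. The fits are independent, identically distributed and independent of $Q_0$. Given $Q_0$, this event thus has probability at most $\binom{2K-1}Kp(Q_0)^K$. By Assumption 2,
$$\Pr\{|\tilde\theta-\theta_0|>\gamma\}\lesssim\kappa\Big[G(\gamma)+\min\Big\{1,\frac1{N\gamma^q}\Big\}\Big].\tag{13}$$
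Moreover, $|\hat\theta-\tilde\theta|\le\max_b|(\hat P_0-P_0)\hat f_b|$, so
$$\mathbb E(\hat\theta-\tilde\theta)^2\le(2K-1)/(4n_0).\tag{14}$$

For the tail bound, take $\gamma=t(\tau+\rho)/2$. If $\gamma>1$ there is nothing to prove. Otherwise Markov's inequality gives $G(\gamma)\lesssim t^{-2}$, and $\rho\ge N^{-1/q}$ gives $1/(N\gamma^q)\lesssim t^{-q}$. Combine (13) with Markov's inequality applied to (14).

For the mean squared error, integrate (13) against $2\gamma\,d\gamma$. We have
$$\int_0^12\gamma\,G(\gamma)\,d\gamma\le4\,\mathbb E\|u(\hat f)\|^2,$$
and, because $q\ne2$,
$$\int_0^1\gamma\min\Big\{1,\frac1{N\gamma^q}\Big\}d\gamma\lesssim N^{-1}+N^{-2/q}.$$
Together with (14), these prove the second bound. ∎

### C.2 Proof of Theorem 6

In every construction, $Y(1)$ given $Z$ is Bernoulli with mean $m(Z)$.

We use Le Cam's two-point argument. If two data laws have total variation distance at most $1/2$ and their estimands differ by at least $2\gamma$, then any estimator errs by at least $\gamma$ with average probability at least $1/4$. Since $\rho$ is at most four times its largest term, we may treat the terms separately.

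*Step 1: the terms $N^{-1/q}$ and $(Nn)^{-1/(2+q)}$.* Take the points of Assumption 4 at scale $\gamma$. Let each population concentrate $Z$ on a uniformly chosen $z_j$, and use the mechanism $m_\sigma$ with $\sigma$ uniform. Condition on the target index $j$ and on all signs except $\sigma_j$. The two possible values of $\theta_0$ differ by $2\gamma$, and the target data are the same under both.

Only trials located at $z_j$ distinguish the two hypotheses, so the total variation distance is at most $N/d$. The Kullback–Leibler divergence between the Bernoulli laws with means $s_j\pm\gamma\in[1/8,7/8]$ is at most $37\gamma^2$. Hence the divergence between the data laws is at most $74Nn\gamma^2/d$, even in the paired experiment.

Take either $\gamma=c_1N^{-1/q}$ or $\gamma=c_1(Nn)^{-1/(2+q)}$, with $c_1\le\gamma_0$ small. Since $d\ge a\gamma^{-q}$, the total variation distance is at most $1/2$. In the second case this follows from Pinsker's inequality.

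*Step 2: the term $n^{-1/2}N^{-1/4}$.* Take $z_1,z_2$ at scale $\gamma_0$, and mechanisms $m_\pm$ with
$$m_\pm(z_1)=s_1\pm\gamma_0,\qquad m_\pm(z_2)=s_2\mp\gamma_0.$$
Each population draws a fair sign $\xi$ and puts mass $(1+\xi\zeta)/2$ on $z_1$ and the rest on $z_2$. Its treated mean is $\bar s+\xi\zeta b_\pm$, where
$$\bar s=(s_1+s_2)/2,\qquad b_\pm=(s_1-s_2)/2\pm\gamma_0.$$
The two points share a covariate value, so a treated unit reveals only a Bernoulli variable with this mean. At $\zeta=0$, the law $\nu$ of one trial is therefore the same under both mechanisms.

Put $\beta_\pm=b_\pm^2/\{\bar s(1-\bar s)\}\le1$. Let $\xi'$ be an independent copy of $\xi$. Under either mechanism, the second moment of the likelihood ratio of one trial with respect to $\nu$ is
$$\mathbb E_{\xi,\xi'}(1+\xi\xi'\zeta^2)^n(1+\xi\xi'\beta_\pm\zeta^2)^n\le\cosh(2n\zeta^2)\le e^{2n^2\zeta^4}.$$
Choose $\zeta=\frac12n^{-1/2}N^{-1/4}$. Each law of the source data then has $\chi^2$ divergence at most $e^{1/8}-1<1/4$ from $\nu^{\otimes N}$. Each is thus within $1/4$ of $\nu^{\otimes N}$ in total variation, and they are within $1/2$ of each other.

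Given the target's sign, the target sample has the same law under both mechanisms, while the values of $\theta_0$ differ by $2\zeta\gamma_0$. This gives the required term.

*Step 3: the term $n_0^{-1/2}$.* Use the populations of Step 2 with $\zeta=1/(3\sqrt{n_0})$, and fix a mechanism for which $|b_\pm|\ge\gamma_0$. The source data are independent of the target's sign. For either sign, the target sample has $\chi^2$ divergence $(1+\zeta^2)^{n_0}-1<1/4$ from its law at $\zeta=0$. The two values of $\theta_0$ differ by at least $2\zeta\gamma_0$, so the two-point argument applies again.

Steps 1–3 prove the bound in probability, and hence a mean squared error of order at least $\rho^2$.

*Step 4: the term $1/N$ in mean square.* Let a population concentrate on $z_1$ with probability $1/(2N)$, and on $z_2$ otherwise. Take two mechanisms that agree at $z_2$ and differ by $2\gamma_0$ at $z_1$. With probability at least $1/(4N)$, the target is at $z_1$ and no source is. On that event the data laws agree, so the average mean squared error is at least $\gamma_0^2/(4N)$. This completes (a).

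*Step 5: the paired experiment.* Steps 1, 3 and 4 remain valid with paired data, which proves the lower bounds in (b).

For the upper bound, keep the net $\mathcal F$ and minimize the ordinary squared error over the $M$ first-fold control units, whose treated outcomes are now observed. Condition on the populations and on $\mathcal F$. For a unit from trial $i$, put
$$D_f=\{Y(1)-f(Z)\}^2-\{Y(1)-m(Z)\}^2.$$
Assumption 1 gives $\mathbb ED_f=\|f-m\|_{P_i}^2$. Also $|D_f|\le1$ and $\mathbb ED_f^2\le4\mathbb ED_f$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\exp\{\pm(D_f-\mathbb ED_f)/8\}\le\exp(\mathbb ED_f/16).$$
Let $\bar D_f$ be the sample average. By (4),
$$\mathbb E\max_{f\in\mathcal F}\Big\{\big|\bar D_f-\|f-m\|_{\bar P}^2\big|-\tfrac12\|f-m\|_{\bar P}^2\Big\}\le\frac{8\log(2|\mathcal F|)}M.$$
Compare the minimizer with $f^\circ$, and use (8) with $f^*=m$. This gives $\mathbb E\|\hat f-m\|_{\bar P}^2\lesssim\delta^2$. By (5), $\mathbb E\|u(\hat f)\|^2\lesssim\rho_\circ^2$. The argument of Section C.1 now applies with $\tau=0$ and $\rho_\circ$ in place of $\rho$. ∎

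### C.3 Proof of Theorem 7

Index the calibration trials by $1,\dots,L$, and write $u_i=u_{Q_i}(\hat f)$, including $i=0$. Put $S=L^{-1}\sum_{i\in I}u_i^2$.

Given $\hat f$, the populations and the third folds, the statistic $T$ has mean $S$. By (6), its conditional variance is at most
$$\frac S{kL}+\frac1{4k^2L}.\tag{15}$$

(a) Given $\hat f$, the variables $|u_0|,\dots,|u_L|$ are exchangeable. Except with probability at most $2\ell/(L+1)\le\alpha/3$, at least $2\ell$ calibration trials therefore have $|u_i|\ge|u_0|$. At least $\ell$ of these belong to $I$, so
$$u_0^2\le LS/\ell.$$
By (15) and Chebyshev's inequality, except with probability at most $\alpha/3$,
$$S-T\le\sqrt{\frac3\alpha}\Big(\sqrt{\frac S{kL}}+\frac1{2k\sqrt L}\Big)\le\frac S2+\frac3{\alpha k\sqrt L}.$$
This gives $S\le2T_++6/(\alpha k\sqrt L)$.

Finally, $|(\hat P_0-P_0)\hat f|\le(\alpha n_0)^{-1/2}$ except with probability at most $\alpha/4$. Outside these three events, $|\hat P_0\hat f-\theta_0|\le W$.

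(b) Put $s=\tau+\rho$. For $\lambda\ge1$ to be chosen, let
$$t=\lambda s,\qquad\gamma=\lambda^2s,\qquad b=\gamma+\lambda/\sqrt k.$$
Since $L/\ell\le12/\alpha$ and $T\le1$, the half-width $W$ is bounded by a constant depending only on $\alpha$. The claim is thus immediate if $\gamma\ge1$, so assume $\gamma<1$.

By (2), Assumption 3 and the definition of $\rho$, the training block satisfies
$$\mathbb E\|u(\hat f)\|^2\lesssim s^2,\qquad H(t)/L\lesssim\lambda^{-q},\qquad H(t)/(kL)\lesssim s^2.$$
Apply (11) with truncation levels $\gamma$ and $b$. For each calibration trial,
$$\Pr(|u_i|>\gamma)\lesssim\lambda^{-2}+\lambda^{-q},\qquad\mathbb E\min(u_i^2,b^2)\lesssim\lambda^4s^2.\tag{16}$$
Together with (6), the first bound gives $\Pr\{|r_i^3(\hat f)|>b\}\lesssim\lambda^{-2}+\lambda^{-q}$.

By Markov's inequality, more than $\ell$ trials have $|r_i^3(\hat f)|>b$ with probability at most $C(\lambda^{-2}+\lambda^{-q})/\alpha$. Outside this event all such trials are discarded, and
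$$S\le S':=\frac1L\sum_{i=1}^Lu_i^2\,1\{|r_i^3(\hat f)|\le b\}.$$

Condition on $\hat f$ and $Q_i$. If $|u_i|\le2b$, the $i$th summand is at most $4\min(u_i^2,b^2)$. If $|u_i|>2b$, its indicator requires $|e_i^3(\hat f)|\ge|u_i|/2$. By (6), the summand then has expectation at most $2/k\le2b^2$. In both cases its conditional expectation is at most $4\min(u_i^2,b^2)$, so (16) gives $\mathbb ES'\lesssim\lambda^4s^2$.

Hence $S'\le\lambda^5s^2$ except with probability at most $C/\lambda$. By (15), $T\le C\lambda\{S+1/(k\sqrt L)\}$ except with probability at most $\lambda^{-2}$.

Choose $\lambda$ so that the three exceptional probabilities sum to at most $\eta$. Since $1/(k\sqrt L)\lesssim s^2$ and $n_0^{-1/2}\le s$, we have $W\le C's$ on the remaining event. ∎
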